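# A One-Sample Threshold for Communication-Efficient Statistical Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N=mn$ samples are split among $m$ machines, each of which sends a single message to a center. Zhang, Duchi and Wainwright showed that averaging attains mean-squared error $O(N^{-1}+n^{-2})$ when second derivatives are Lipschitz, and that a subsampling correction attains $O(N^{-1}+n^{-3})$ when third derivatives are. We show that the room for improvement is governed by the length $S$, in bits, of one sample. Consider losses with Lipschitz $s$th derivatives in dimension $d\gtrsim\log(NS)$. If every message is slightly shorter than one sample, then every protocol has worst-case error $\Omega(N^{-1}+n^{-s}\min\{1,d/n\})$. For long samples, this bound is attained up to a factor of $\log n$ with messages whose length is any fixed fraction of $S$. With one sample plus $O(d\log N)$ bits, the error is $O(N^{-1})$ for every $m$. For unequal budgets in this range, the minimax error is $N^{-1}+n^{-s}\min\{(1+K)^{-1},d/n\}$, up to the same logarithm, where $K$ is the number of whole samples that fit in the messages.

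## 1 Introduction

When the data for a risk minimization problem are held by many machines, the least demanding form of cooperation is for each machine to report once to a center. Zhang, Duchi and Wainwright (2013) analyzed two procedures of this kind. Their average mixture algorithm (AVGM) averages the local empirical minimizers, and their subsampled version (SAVGM) first corrects each minimizer for bias. Apart from factors involving the dimension, the mean-squared errors are of order $N^{-1}+n^{-s}$, where $s=2$ and $s=3$, respectively, is the order of the derivative assumed to be Lipschitz. The second term does not decrease as machines are added.

Later work has examined this term from several directions. Shamir, Srebro and Zhang (2014) and Rosenblatt and Nadler (2016) identify regimes in which averaging is suboptimal. Lower bounds for general protocols are known for mean estimation and regression (Duchi et al., 2014; Braverman et al., 2016), and for optimization with worst-case local objectives (Arjevani and Shamir, 2015).

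Closest to our problem is the work of Salehkaleybar, Sharifnassab and Golestani (2021). For Lipschitz gradients ($s=1$) and $B$-bit messages, they obtain the squared error $N^{-1}+n^{-1}(mB)^{-2/d}$, up to logarithms and factors depending on $d$. Sharifnassab et al. (2019) list Lipschitz Hessians as an open case. In their model a sample is an arbitrary function, whose description length is not a parameter of the bounds. Messages shorter than a data point have been studied for other tasks (Shamir, 2014; Han, Özgür and Weissman, 2018). In particular, Steinhardt, Valiant and Wager (2016) show that learning parities takes exponentially many samples if each is compressed to a small fraction of its length. Dagan and Shamir (2018) bound the total communication needed to detect weak correlations when machines hold many samples.

We work in the original setting, with a known loss and an unknown distribution, and ask how the best error depends on the ratio between the length of a message and the length of a sample. We contribute three results.

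First, we prove a lower bound for all one-round protocols in which each budget is *rounded down* to a whole number of samples. It rests on an information inequality: for a suitable noisy parity, a $B$-bit function of $n$ samples is no more informative, up to a constant and an exponentially small term, than about $\lfloor B/S\rfloor$ raw samples.

Second, we show that adding one raw sample to the AVGM message gives the centralized rate for any number of machines. Together with the lower bound, this locates a jump in the minimax error within $O(d\log N)$ bits of $S$.

Third, we show that the lower bound is attained below the jump, up to a logarithm. With any fixed fraction of a long sample per machine, the term $n^{-s}$ can be multiplied by $(d\log n)/n$. Thus messages of length $0.01S$ and $0.99S$ give essentially the same error, and messages of length $1.01S$ remove the extra term.

## 2 Background and problem set-up

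We first specify the estimation problem and the communication model, and then describe two algorithms.

### 2.1 Risk minimization with one round of communication

The sample space is $\mathcal X=\{0,1\}^S$, and the loss $f:\mathbb R^d\times\mathcal X\to\mathbb R$ is known to all parties. For an unknown distribution $P$ on $\mathcal X$, the target is
$$\theta^*=\arg\min_\theta F_0(\theta),\qquad F_0(\theta)=\mathbb E_P[f(\theta;X)].$$

**Assumption A (Curvature).** For every $x$, the function $f(\cdot;x)$ is twice continuously differentiable, $\|\nabla f(0;x)\|\le1$, and $\frac12I\preceq\nabla^2f(\theta;x)\preceq2I$ for all $\theta$.

Under this assumption, all population and empirical minimizers lie in $\Theta_0=\{\|\theta\|\le2\}$, and $\|\nabla f\|\le5$ on $\Theta_0$.

Machine $i$ holds $n$ independent samples $X_{i1},\dots,X_{in}$ from $P$, independent of those on other machines. In a *one-round protocol* with budgets $B_1,\dots,B_m$, it computes a message $Y_i\in\{0,1\}^{B_i}$ from its samples. The center has no data and computes an estimate $\hat\theta$ from the messages. Shared and private randomness are allowed, and computation is unrestricted.

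### 2.2 Forwarding methods

The first algorithm adds one sample to the AVGM message and changes the rule at the center.

**One-sample algorithm**

1. Machine $i$ sends $X_{i1}$ and a point $\tilde\theta_i$ within $1/N$ of its empirical minimizer.
2. The center returns the solution of $\sum_i\nabla f(\theta;X_{i1})=\sum_i\nabla f(\tilde\theta_i;X_{i1})$.

For the second algorithm, split the gradient into a Taylor polynomial and a remainder:
$$p(\theta,\theta';x)=\sum_{j=0}^{s-1}\frac{\nabla^{j+1}f(\theta';x)(\theta-\theta')^{\otimes j}}{j!},\qquad r(\theta,\theta';x)=\nabla f(\theta;x)-p(\theta,\theta';x).$$
We write $p_\mu$ and $r_\mu$ for their integrals against a signed measure $\mu$ on $\mathcal X$.

**Corrected Taylor algorithm**

1. Machine $i$ minimizes the empirical risk of its first $\lfloor n/2\rfloor$ samples. It rounds the result to a point $\theta_i$ in a $1/N$-net of $\Theta_0$.
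2. Let $P_i$ be the empirical distribution of its remaining samples. The machine sends $\theta_i$ and a polynomial $\hat p_i$ whose coefficient tensors are within $1/N$ of those of $p_{P_i}(\cdot,\theta_i)$.
3. The machines use their remaining bits, and only the second halves of their data, to give the center a probability distribution $Q$ on $\mathcal X$.
4. The center minimizes $\|G(\theta)\|$ over the ball of radius $\rho$ about $\frac1m\sum_i\theta_i$, where $\rho\le1$ is a small constant and
$$G(\theta)=\frac1m\sum_{i=1}^m\big[\hat p_i(\theta)+r_Q(\theta,\theta_i)\big].$$

Section 3.4 gives two implementations of step 3. Both algorithms use control variates related to those of Shamir, Srebro and Zhang (2014) and Jordan, Lee and Yang (2019). Those methods evaluate all gradients at a common point, which must be broadcast first. Here each machine chooses its own point.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the associated operator norms. For a measure $\mu$ and a function class $\mathcal F$, we set $\mu g=\sum_x\mu(x)g(x)$ and $\|\mu\|_{\mathcal F}=\sup_{g\in\mathcal F}|\mu g|$. The squared Hellinger distance is $H^2(\mu,\nu)=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$. It is subadditive over products and satisfies $\mathrm{TV}^2\le H^2\le\min\{2,\chi^2\}$. Positive constants $c,C$ may change between occurrences. They depend only on $s$ and on any parameter shown as a subscript.

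## 3 Theoretical results

We now state the lower bound, the guarantees for the two algorithms, and the minimax rate that follows. Proofs of the theorems appear in the appendices.

### 3.1 Smoothness conditions

Fix an integer $s\ge2$.

**Assumption B (Smoothness of order $s$).** Each $f(\cdot;x)$ has $s+1$ continuous derivatives, and $\|\nabla^jf(\theta;x)\|\le2$ for $2\le j\le s+1$.

With the ball of radius $3$ as parameter space, Assumptions A and B imply the hypotheses of Zhang et al. (2013) for AVGM when $s=2$, and for SAVGM when $s=3$. Our lower bound therefore applies to their classes. We study
$$\mathfrak M=\sup_f\ \inf_{\text{protocols}}\ \sup_P\ \mathbb E\|\hat\theta-\theta^*\|^2,$$
where $f$ ranges over losses satisfying both assumptions. The protocol may be tailored to the loss.

### 3.2 Lower bounds for arbitrary protocols

**Theorem 1.** *Let $\Delta=9d\log_2(n+1)$. Suppose that $S>\Delta$ and $d\ge C\log(NS)$, and define*
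$$K_+=\sum_{i=1}^m\min\Big\{n,\Big\lfloor\frac{B_i}{S-\Delta}\Big\rfloor\Big\}.$$
*Then*
$$\mathfrak M\ge c\Big(\frac1N+\frac1{n^s}\min\Big\{\frac1{1+K_+},\frac dn\Big\}\Big).$$

If all budgets are below $S-\Delta$, then $K_+=0$. The second term then persists even when $m$ is exponential in $d$, so that the total communication could hold exponentially many samples. Some lower bound on $d$ is necessary, since in fixed dimension the estimator of Salehkaleybar et al. (2021) is consistent as $m\to\infty$ with logarithmic messages.

The hard loss has small bumps at exponentially many locations, a device also used by Salehkaleybar et al. One part of a sample carries weak information about which bump contains $\theta^*$. A parity of the other part determines the sign of that bump. A machine cannot tell which parity matters, and we show that it can then do little better than forward whole samples.

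### 3.3 Bounds for one forwarded sample

**Theorem 2.** *Under Assumption A, the one-sample algorithm uses $S+\lceil d\log_2(5N)\rceil$ bits per machine and satisfies $\mathbb E\|\hat\theta-\theta^*\|^2\le C/N$ for all $m$, $n$ and $d$.*

No Lipschitz condition on the Hessian is needed. The rule for using the raw samples matters. Tepavčević, Jakovetić and Savić (2026) show that, for local bias of order $1/n$ and $m\gg n$, averaging with sample-size weights needs order $m^2$ independent samples at the center.

### 3.4 Bounds for fractional and unequal budgets

One way to implement step 3 is to let $Q$ be the empirical distribution of some forwarded samples. The next result gives another, which applies even when no machine can send a sample.

**Proposition 1.** *Let $\mathcal F$ be a finite family of functions from $\mathcal X$ to $[-1,1]$, and let $L\ge1$ be an integer. With $2S/L+n\log_2n+3\log_2m+4$ bits per machine, a one-round protocol can output a probability distribution $Q$ such that, for every $P$,*
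$$\mathbb E\|Q-P\|_{\mathcal F}^2\le C_L\Big(\frac{\log(2|\mathcal F|)}n+\frac nm\Big).$$

For large $m$, the center thus obtains the uniform accuracy guaranteed by one machine's entire dataset, from messages that are a small fraction of one sample.

**Theorem 3.** *Let $n\ge C$ and $\Delta'=Cd^s\log(Nd)$.*

*(a) Suppose that every $B_i\ge\Delta'$, and let $K_-=\sum_i\min\{n,\lfloor(B_i-\Delta')/S\rfloor\}$. Then*
$$\mathfrak M\le C\Big(\frac1N+\frac1{n^s(1+K_-)}\Big).$$

*(b) Let $\epsilon>0$, and suppose that every $B_i\ge\epsilon S+\Delta'+Cn\log N$. Then*
$$\mathfrak M\le C_\epsilon\Big(\frac1N+\frac{d\log n}{n^{s+1}}\Big).$$

Combining the upper and lower bounds gives the minimax rate.

**Corollary 1.** *Fix $\epsilon\in(0,\frac12)$. Suppose that $n\ge C$, $d\ge C\log(NS)$ and $S\ge C_\epsilon(n+d^s)\log(Nd)$. Suppose also that every ratio $B_i/S$ lies in $[\epsilon,1-\epsilon]\cup[1+\epsilon,\infty)$, and set $K=\sum_i\min\{n,\lfloor B_i/S\rfloor\}$. Then*
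$$c\Big(\frac1N+\frac1{n^s}\min\Big\{\frac1{1+K},\frac dn\Big\}\Big)\le\mathfrak M\le C_\epsilon\Big(\frac1N+\frac1{n^s}\min\Big\{\frac1{1+K},\frac{d\log n}n\Big\}\Big).$$

*Proof.* The condition on $S$ makes both $\Delta$ and $\Delta'+Cn\log N$ at most $\epsilon S/2$. Hence $K_+\le4K$ and $K_-\ge K/2$. Apply Theorem 1 and the better part of Theorem 3, using $\epsilon/2$ in part (b). ∎

For equal budgets $B$, the rates under the conditions of the corollary are as follows.

| Message length | $d\le n$ | $d\ge n$ |
|---|---|---|
| $\epsilon S\le B<S-\Delta$ | $N^{-1}+d\,n^{-s-1}$, up to $\log n$ | $N^{-1}+n^{-s}$ |
| $B\ge S+\lceil d\log_2(5N)\rceil$ | $N^{-1}$ | $N^{-1}$ |

When $d\ge n$, the exponents $2$ and $3$ of AVGM and SAVGM cannot be improved below the threshold. When $d$ is logarithmic, a fixed fraction of a sample is worth exactly one more derivative, up to logarithms. The number of machines compatible with the centralized rate then rises from $N^{1/2}$ to $N^{2/3}$ for $s=2$, and from $N^{2/3}$ to $N^{3/4}$ for $s=3$. It rises no further until a whole sample fits.

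The corollary also shows how to allocate a total budget. Half a sample from each of $m$ machines is worth at most order $1+n/d$ whole samples, whereas giving essentially the same bits to half as many machines yields error $O(1/N)$. In particular, the threshold is a property of hard limits on message length.

## 4 Discussion

The term $n^{-s}$ in one-round estimation comes from a Taylor remainder, which the center must estimate at a point that no machine knows. Forwarded samples estimate this remainder at the usual Monte Carlo rate. Fractions of samples estimate it only to the accuracy that one machine can guarantee at all candidate points simultaneously.

Several questions remain. For $d<n$, a factor of $\log n$ separates our bounds, and we have not determined the rate when $B/S\to0$ or when $S$ is much smaller than $n$. The protocol of Proposition 1 takes exponential time, and its constant is exponential in $L$. Finally, the hard loss is chosen by a probabilistic argument and depends on the problem sizes and budgets, so particular losses may allow better rates.

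## Appendix A. Proof of Theorem 1

Put $q=S-d$ and write a sample as $(z,w)\in\{\pm1\}^d\times\mathbb F_2^q$. Let $\chi_a(w)=(-1)^{\langle a,w\rangle}$, and set
$$\alpha=\frac1{4\sqrt n},\qquad\delta^2=\min\Big\{\frac1{200(1+K_+)},\frac d{2000n}\Big\},\qquad J=\lceil e^{d/32}\rceil.$$

### A.1 Two lemmas

Let $W=(w_1,\dots,w_n)$ be uniform on $(\mathbb F_2^q)^n$. For $a\ne0$, the function
$$\Lambda_a(W)=\prod_{t=1}^n(1+\delta\chi_a(w_t))$$
is the likelihood ratio of $n$ samples in which the parity $\chi_a$ has mean $\delta$. For an encoder $\phi$, define the seminorm $|g|_\phi=\|\mathbb E[g(W)\mid\phi(W)]\|_{L^2}$, which is at most $\|g\|_{L^2}$. Then $|\Lambda_a-1|_\phi^2$ is the $\chi^2$-divergence between the biased and unbiased laws of the message.

**Lemma 1.** *There are nonzero $a_1,\dots,a_J\in\mathbb F_2^q$ with the following property. For every $B$ and every $\phi:(\mathbb F_2^q)^n\to\{0,1\}^B$, with $k=\min\{n,\lfloor B/(S-\Delta)\rfloor\}$,*
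$$\frac1J\sum_{j=1}^J|\Lambda_{a_j}-1|_\phi^2\le12\big((1+\delta^2)^k-1\big)+42\sqrt{nS}\,e^{-d/256}.$$

The quantity $(1+\delta^2)^k-1$ is exactly the divergence of $k$ raw samples. We prove the lemma in Appendix D.

By greedy packing and Hoeffding's inequality, there is a set $U\subset\{\pm1\}^d$ with $|U|\ge e^{d/8}$ and pairwise Hamming distances at least $d/4$. For $u\in U$, let $\nu_u$ be the product distribution on $\{\pm1\}^d$ with mean $\alpha u$. The next lemma is a form of the leftover hashing argument (Impagliazzo, Levin and Luby, 1989).

**Lemma 2.** *Let $u$ be uniform on $U$, and let $Z\sim\nu_u^{\otimes n}$ given $u$. There is a map $\ell:U\to[J]$ such that the law of $(Z,\ell(u))$ is within $e^{-d/64}$ in total variation of the law of $Z$ paired with an independent uniform label.*

*Proof.* Let $\pi(u,z)$ be the joint mass function, and choose the labels independently and uniformly. For fixed $z$ and $j$, the sum $\sum_u\pi(u,z)(1\{\ell(u)=j\}-1/J)$ has mean zero and variance at most $\sum_u\pi(u,z)^2/J$. By Cauchy–Schwarz, the expected total variation distance is at most
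$$\frac{\sqrt J}2\sum_z\Big(\sum_u\pi(u,z)^2\Big)^{1/2}\le\frac12\Big(J2^{nd}\sum_{u,z}\pi(u,z)^2\Big)^{1/2}=\frac12\Big(\frac{J(1+\alpha^2)^{nd}}{|U|}\Big)^{1/2}.$$
Since $(1+\alpha^2)^{nd}\le e^{d/16}$ and $J\le2e^{d/32}$, this is at most $e^{-d/64}$. ∎

### A.2 Construction of the loss

Fix a smooth function $\zeta$ equal to $1$ on $(-\infty,1/16]$ and to $0$ on $[1/5,\infty)$, and let $\psi(v)=v_1\zeta(\|v\|^2)$. On the unit ball, the derivatives of $v_1$ and $\|v\|^2$ have norm at most $2$. By the product and chain rules, the derivatives of $\psi$ through order $s+1$ are therefore bounded by a constant independent of $d$. Choose $\kappa\in(0,1/4]$, depending only on $s$, so that those of $\kappa\psi$ are bounded by $1/2$.

With $c_u=\alpha u/\sqrt d$, define
$$f(\theta;z,w)=\frac12\|\theta\|^2-\frac{\langle\theta,z\rangle}{\sqrt d}-\kappa\alpha^{s+1}\sum_{u\in U}\chi_{a_{\ell(u)}}(w)\,\psi\Big(\frac{\theta-c_u}\alpha\Big).$$
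The points $c_u$ have norm $\alpha$ and are at least $\alpha$ apart, so the bumps have disjoint supports that avoid the origin. For $j\le s+1$, the $j$th derivative of the last term has norm at most $\alpha^{s+1-j}/2\le1/2$. Thus Assumptions A and B hold.

For $u\in U$ and $b\in\{0,1\}$, define $P_{u,b}$ as follows. Draw $z\sim\nu_u$, and independently draw $w$ with density $1+b\delta\chi_{a_{\ell(u)}}$ relative to the uniform law. On the ball $\|\theta-c_u\|\le\alpha/4$, the population gradient is $\theta-c_u-b\kappa\alpha^s\delta e_1$. It vanishes at a point of that ball, so
$$\theta^*(P_{u,b})=c_u+b\kappa\alpha^s\delta e_1.\tag{1}$$

### A.3 Reduction to testing

Fix a protocol. Reveal to the center all the protocol's randomness, together with the $z$-parts $Z_i$ of every machine's samples. These have the same law under $P_{u,0}$ and $P_{u,1}$.

Condition on the protocol's randomness. Given $Z_i=z$, the message $Y_i$ is a function of the machine's $w$-parts. Let $h_i(z,j)\in[0,2]$ be the squared Hellinger distance between its laws when these parts are uniform and when they have density $\Lambda_{a_j}$. For fixed $u$, the squared Hellinger distance between the two laws of $(Z_i,Y_i)$ is $\mathbb E\,h_i(Z_i,\ell(u))$.

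Let $k_i$ be the $i$th summand of $K_+$. We average over $u$, apply Lemma 2, and then apply Lemma 1 for each $z$:
$$\mathbb E_u\mathbb E\,h_i(Z_i,\ell(u))\le\max_z\frac1J\sum_jh_i(z,j)+2e^{-d/64}\le24k_i\delta^2+44\sqrt{nS}\,e^{-d/256}.$$
Here we used $(1+\delta^2)^{k_i}-1\le2k_i\delta^2$, which holds since $k_i\delta^2\le1$.

For fixed $(u,b)$ the machines are independent. Summing over $i$ and averaging over the protocol's randomness, the squared Hellinger distance between the center's two views, averaged over $u$, is at most
$$24K_+\delta^2+44m\sqrt{nS}\,e^{-d/256}\le\tfrac14,$$
provided that $d\ge C\log(NS)$. For some $u$, the two views are therefore within $1/2$ in total variation.

By Le Cam's two-point bound, parameters at distance $D$ force a maximum mean-squared error of at least $D^2(1-\mathrm{TV})/4$. Equation (1) now gives $\mathfrak M\ge\kappa^2\alpha^{2s}\delta^2/8$, which is the second term of the theorem.

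For the first term, take the loss $\frac12\|\theta\|^2-\theta_1z_1$. Let $\mathbb Ez_1$ be either $0$ or $1/(2\sqrt N)$, with all other bits fixed. The $\chi^2$-divergence between the laws of the full data is at most $e^{1/4}-1<1$, so $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le\frac12$. Hence $\mathfrak M\ge1/(32N)$. Averaging the two bounds completes the proof. ∎

## Appendix B. Proof of Theorem 2

A $1/N$-net of $\Theta_0$ needs at most $(5N)^d$ points, which gives the message length.

In this proof, let $F_i$ be the empirical risk of all $n$ samples on machine $i$, and let $\theta_i$ be its minimizer. By strong convexity, $\|\theta_i-\theta^*\|\le2\|\nabla F_i(\theta^*)\|$, so $\mathbb E\|\theta_i-\theta^*\|^2\le100/n$. Since $\theta_i$ is a symmetric function of the local samples,
$$\mathbb E\,\nabla f(\theta_i;X_{i1})=\mathbb E\,\nabla F_i(\theta_i)=0.$$
The vectors $\xi_i=\nabla f(\theta^*;X_{i1})-\nabla f(\theta_i;X_{i1})$ are therefore independent and centered, with $\mathbb E\|\xi_i\|^2\le400/n$.

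The estimate $\hat\theta$ minimizes the $\frac12$-strongly convex function
$$\frac1m\sum_i\big[f(\theta;X_{i1})-\langle\nabla f(\tilde\theta_i;X_{i1}),\theta\rangle\big].$$
The gradient of this function at $\theta^*$ is within $2/N$ of $\frac1m\sum_i\xi_i$. Thus $\|\hat\theta-\theta^*\|\le2\|\frac1m\sum_i\xi_i\|+4/N$, and taking second moments proves the claim. ∎

## Appendix C. Proof of Theorem 3

Step 2 of the corrected Taylor algorithm sends $\theta_i$ and at most $sd^s$ bounded tensor entries. Accuracy $1/(Nd^s)$ per entry suffices, so this costs at most $\Delta'$ bits.

Taylor's theorem gives
$$\|r(\theta,\theta';x)\|\le\|\theta-\theta'\|^s,\qquad\|\nabla_\theta r(\theta,\theta';x)\|\le2\|\theta-\theta'\|^{s-1}.\tag{2}$$
By Assumption B, $r$ is also $C$-Lipschitz in $(\theta,\theta')$ on $\Theta_0^2$.

As in Appendix B, $\|\theta_i-\theta^*\|$ is at most $1/N$ plus twice the norm of an average of $\lfloor n/2\rfloor$ independent centered vectors, each of norm at most $5$. That norm has mean at most $C/\sqrt n$, so the bounded differences inequality gives
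$$\mathbb E\|\theta_i-\theta^*\|^{2s}\le Cn^{-s}.\tag{3}$$

### C.1 Reduction to the remainder

**Lemma 3.** *For a sufficiently small constant $\rho$, all $n\ge C$, and any random probability distribution $Q$,*
$$\mathbb E\|\hat\theta-\theta^*\|^2\le\frac CN+\frac Cm\sum_{i=1}^m\mathbb E\|r_{Q-P}(\theta^*,\theta_i)\|^2.$$

*Proof.* Let $\mathcal E$ be the event that $\frac1m\sum_i\|\theta_i-\theta^*\|\le\rho$. By (3), this average has mean at most $\rho/2$ when $n\ge C$, and variance at most $C/N$. Thus $\mathbb P(\mathcal E^c)\le C/N$. Since $\|\hat\theta-\theta^*\|\le5$ always, the event $\mathcal E^c$ contributes at most $C/N$.

On $\mathcal E$, the search ball contains $\theta^*$, and every $\theta$ in it satisfies $\frac1m\sum_i\|\theta-\theta_i\|\le3\rho$. By (2) and Assumption B, the Jacobian of the $i$th summand of $G$ is within $C(\|\theta-\theta_i\|+1/N)$ of an empirical Hessian at $\theta_i$. For small $\rho$ and $n\ge C$, it follows that $\langle v,\nabla G(\theta)v\rangle\ge\|v\|^2/4$ throughout the ball. Hence
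$$\|\hat\theta-\theta^*\|\le4\|G(\hat\theta)-G(\theta^*)\|\le8\|G(\theta^*)\|.$$
Since $p_P(\theta^*,\theta_i)+r_P(\theta^*,\theta_i)=\nabla F_0(\theta^*)=0$,
$$G(\theta^*)=\frac1m\sum_ip_{P_i-P}(\theta^*,\theta_i)+\frac1m\sum_ir_{Q-P}(\theta^*,\theta_i)+O(1/N).$$
Given the points $\theta_i$, the first term is an average of at least $N/2$ independent centered vectors of norm at most $C$. Its second moment is at most $C/N$, which proves the lemma. ∎

In both parts below, $Q$ is independent of the points $\theta_i$, because step 3 uses only the second halves of the data.

### C.2 Proof of part (a)

Each machine forwards as many samples from its second half as its budget allows. The center receives $K'\ge K_-/2$ samples.

If $K'\ge1$, let $Q$ be their empirical distribution. Conditioning on $\theta_i$ and using (2) and (3) gives $\mathbb E\|r_{Q-P}(\theta^*,\theta_i)\|^2\le Cn^{-s}/K'$. If $K'=0$, any fixed $Q$ gives the bound $Cn^{-s}$. Lemma 3 completes the proof. ∎

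### C.3 Proof of part (b)

Let $\mathcal F$ consist of the functions
$$x\mapsto\frac{\langle v,r(\theta,\theta';x)\rangle}{\|\theta-\theta'\|^s},$$
where $\theta\ne\theta'$ range over an $n^{-s}$-net of $\Theta_0$, and $v$ ranges over a $\frac12$-net of the unit sphere. These functions are bounded by $1$, and the nets can be chosen so that $\log(2|\mathcal F|)\le Cd\log n$.

Obtain $Q$ by applying Proposition 1 to the second halves of the data, with $L=\lceil2/\epsilon\rceil$. The assumed budgets suffice. Replacing $\theta^*$ and $\theta_i$ by their nearest net points gives
$$\|r_{Q-P}(\theta^*,\theta_i)\|\le2\|Q-P\|_{\mathcal F}\big(\|\theta^*-\theta_i\|+2n^{-s}\big)^s+Cn^{-s}.$$
By independence, (3) and Lemma 3, the mean-squared error is at most
$$\frac CN+\frac{C_\epsilon}{n^s}\Big(\frac{d\log n}n+\frac nm\Big)+\frac C{n^{2s}}.$$
Since $s\ge2$, we have $n^{1-s}/m\le1/N$ and $n^{-2s}\le n^{-s-1}$, and the claim follows. ∎

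## Appendix D. Proof of Lemma 1

We first treat a uniformly random parity, and then show that $J$ parities suffice.

Given $\phi(W)$, let $W'$ be a conditionally independent copy of $W$. Both $W$ and $W'$ are uniform, and
$$|g|_\phi^2=\mathbb E[g(W)g(W')].\tag{4}$$

### D.1 Counting linear relations

Let $\mathcal T$ be the family of nonempty subsets of $[n]$ with at most $d$ elements, and put $\Gamma=(n+1)^d\ge|\mathcal T|$. We identify subsets with vectors in $\mathbb F_2^n$ and write $w_T=\sum_{t\in T}w_t$. Since $d\le\log_2\Gamma$,
$$0<S-\Delta\le q-8\log_2\Gamma.\tag{5}$$

The low-degree part of $\Lambda_a-1$ is $\lambda_a(W)=\sum_{T\in\mathcal T}\delta^{|T|}\chi_a(w_T)$. By (4) and orthogonality of characters,
$$2^{-q}\sum_a|\lambda_a|_\phi^2=\mathbb E\sum_{(T,T')\in\mathcal R}\delta^{|T|+|T'|},\qquad\mathcal R=\{(T,T')\in\mathcal T^2:w_T=w'_{T'}\}.\tag{6}$$
We exclude two events.

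*Collisions.* The probability that $T\mapsto w_T$ or $T\mapsto w'_T$ fails to be injective on $\mathcal T$ is at most $\Gamma^22^{-q}\le\Gamma^{-6}$.

*Large rank.* Let $k_0=\lfloor B/(S-\Delta)\rfloor$, and let $\mathcal B$ be the event that $\mathcal R\subset\mathbb F_2^{2n}$ has rank greater than $k_0$. If $W$ and $W'$ were independent, any fixed $k_0+1$ linearly independent relations would hold with probability $2^{-q(k_0+1)}$. Under independence, $\mathcal B$ would thus have probability
$$\beta\le(\Gamma^22^{-q})^{k_0+1}.$$
Since $B\le(k_0+1)(S-\Delta)$, inequality (5) gives $2^B\beta\le\Gamma^{-6}$.

Let $\gamma_y=\mathbb P(\phi(W)=y)$. Let $\beta_y$ be the probability, under independence, that $\mathcal B$ occurs and both messages equal $y$. Then $\beta_y\le\gamma_y^2$ and $\sum_y\beta_y\le\beta$. Under the actual coupling,
$$\mathbb P(\mathcal B)=\sum_{y:\gamma_y>0}\frac{\beta_y}{\gamma_y}\le\sum_y\sqrt{\beta_y}\le\sqrt{2^B\beta}\le\Gamma^{-3}.$$

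Outside these two events, the pairs in $\mathcal R$ have distinct nonzero first components, which lie in a subspace $V\subset\mathbb F_2^n$ of dimension at most $k$. There is a set $I$ of $\dim V$ coordinates onto which $V$ projects bijectively, so
$$\sum_{T\in V\setminus\{0\}}\delta^{2|T|}\le\sum_{T\in V\setminus\{0\}}\delta^{2|T\cap I|}\le(1+\delta^2)^k-1.$$
The same holds for the second components. Since $2\delta^{|T|+|T'|}\le\delta^{2|T|}+\delta^{2|T'|}$, the sum over $\mathcal R$ in (6) is at most $(1+\delta^2)^k-1$. On the excluded events, it is at most $\Gamma^2$. Hence
$$2^{-q}\sum_a|\lambda_a|_\phi^2\le(1+\delta^2)^k-1+2/\Gamma.\tag{7}$$

### D.2 Selecting the parities

Put $\tau=e^{d/256}$ and $\tilde\Lambda_a=\min\{\Lambda_a,\tau\}$. For $a\ne0$, the signs $\chi_a(w_t)$ are independent and uniform. Since $n\delta^2\le d/2000$,
$$\|\Lambda_a-\tilde\Lambda_a\|_{L^2}^2\le\frac{\mathbb E\Lambda_a^4}{\tau^2}\le\frac{e^{6n\delta^2}}{\tau^2}\le\frac1\tau,$$
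and
$$\|\Lambda_a-1-\lambda_a\|_{L^2}^2=\sum_{j>d}\binom nj\delta^{2j}\le e^{-d}(1+e\delta^2)^n\le\frac1\tau.$$
Restricting the average in (7) to $a\ne0$ at most doubles it. By the triangle inequality and $\Gamma\ge\tau$,
$$\mathbb E_{a\ne0}|\tilde\Lambda_a-1|_\phi^2\le3\,\mathbb E_{a\ne0}|\lambda_a|_\phi^2+\frac6\tau\le6\big((1+\delta^2)^k-1\big)+\frac{18}\tau.\tag{8}$$

Now draw $a_1,\dots,a_J$ independently and uniformly from the nonzero vectors. For a fixed pair $(W,W')$, the product $(\tilde\Lambda_a(W)-1)(\tilde\Lambda_a(W')-1)$ lies in $[-\tau^2,\tau^2]$. By Hoeffding's inequality, its average over the $a_j$ exceeds its mean by more than
$$t=2\tau^2\sqrt{nq/J}\le2\sqrt{nS}/\tau$$
with probability at most $e^{-2nq}$. There are only $2^{2nq}$ pairs, so some choice of the $a_j$ has excess at most $t$ for every pair.

By (4), for this choice and for every encoder, $\frac1J\sum_j|\tilde\Lambda_{a_j}-1|_\phi^2$ is at most the right side of (8) plus $t$. Finally, $|\Lambda_a-1|_\phi^2\le2|\tilde\Lambda_a-1|_\phi^2+2/\tau$. The total additive error is at most $(38+4\sqrt{nS})/\tau\le42\sqrt{nS}/\tau$. ∎

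## Appendix E. Proof of Proposition 1

Write $D=\log(2|\mathcal F|)$. Since $\|Q-P\|_{\mathcal F}\le2$ always, we may assume that $m\ge n\ge\max\{L,D\}$.

Each machine replaces its empirical distribution by a sum of $L$ pieces. Each piece is the restriction of a well-spread measure to a small set, which we call a container. A draw from a piece can be identified from a short hash by anyone who knows a small set containing it, and the center learns such sets from the hashes themselves.

The decomposition adapts the minimax proof of the dense model theorem (Reingold et al., 2008). The encoding combines random binning (Slepian and Wolf, 1973) with shared rejection sampling, as in Braverman and Rao (2011).

### E.1 Containers

Put $b=\lceil S/L\rceil$ and $V_j=\min\{2^{jb},2^S\}$. Let $\mathcal G_L$ be the symmetric convex hull of $\mathcal F$. Recursively, let $\mathcal G_{j-1}$ be the symmetric convex hull of $\mathcal G_j\cup\{|g|:g\in\mathcal G_j\}$. These are compact classes of functions bounded by $1$, with $\mathcal G_0\supset\dots\supset\mathcal G_L$.

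A machine forms $L$ disjoint blocks of $\lfloor n/L\rfloor$ samples, with empirical distributions $\hat P_0,\dots,\hat P_{L-1}$. Set
$$\eta=\frac1n+\max_j\|\hat P_j-P\|_{\mathcal G_0}.$$
We measure Rademacher complexity with an absolute value inside the supremum. It is unchanged by taking symmetric convex hulls, and composition with $|\cdot|$ at most doubles it (Ledoux and Talagrand, 1991, Theorem 4.12). Each step of the recursion therefore at most triples it. Symmetrization and the maximal inequality for finite classes give
$$\mathbb E\eta\le C_L\sqrt{D/n}.\tag{9}$$

For $1\le j<L$, let $t_j(g)$ be the $V_j$th largest value of $g$ on $\mathcal X$, counting multiplicity. This is a continuous function of $g$. Cover the possible vectors of values on block $j$ by at most $n^n$ closed cubes of side $2/n$. These cubes divide $\mathcal G_j$ into compact cells. In each nonempty cell, use a fixed rule to choose a representative $g'$ minimizing $t_j$. Define
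$$A_j=\bigcup_{g'}\{x:g'(x)>t_j(g')\},\qquad\text{and set }A_L=\mathcal X.$$
For $j<L$ the container $A_j$ depends only on block $j$, and for all $j$ we have $|A_j|\le n^nV_j$.

Let $g\in\mathcal G_j$ have representative $g'$, and put $h=(g-g')/2\in\mathcal G_j$. Outside $A_j$ we have $g'\le t_j(g')\le t_j(g)$. Therefore
$$g\le t_j(g)+2|h|\ \text{ on }A_j^c,\qquad\text{and}\qquad\hat P_j|h|\le1/n.\tag{10}$$

### E.2 Decomposition of the empirical distribution

Starting from $\mu_0=\hat P_0$, we construct nonnegative measures $\mu_1,\dots,\mu_{L-1}$, and define $\pi_j=\mu_{j-1}1_{A_j}$ for $1\le j\le L$.

Given $\mu_{j-1}$, put $\omega=\mu_{j-1}(A_j^c)$. Among probability distributions $\sigma$ with all atoms at most $1/V_j$, choose one minimizing $\|\mu_{j-1}1_{A_j^c}-\omega\sigma\|_{\mathcal G_j}$, and set $\mu_j=\omega\sigma$. This measure depends only on blocks $0,\dots,j$.

Each $\nu_j=\pi_1+\dots+\pi_j+\mu_j$ is a probability distribution. Let $e_j=\|\nu_j-P\|_{\mathcal G_j}$, so that $e_0\le\eta$. For $h$ as in (10), the function $|h|$ is nonnegative and belongs to $\mathcal G_{j-1}$. Hence
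$$\mu_{j-1}|h|\le\nu_{j-1}|h|\le P|h|+e_{j-1}\le\eta+e_{j-1}.$$
The uniform distribution on $V_j$ points where $g$ is largest is a feasible $\sigma$, and it satisfies $\sigma g\ge t_j(g)$. By symmetry of $\mathcal G_j$, the minimax theorem and (10),
$$\|\nu_j-\nu_{j-1}\|_{\mathcal G_j}=\max_{g\in\mathcal G_j}\min_\sigma\big[\mu_{j-1}(g1_{A_j^c})-\omega\,\sigma g\big]\le2(\eta+e_{j-1}).$$
Thus $e_j\le3e_{j-1}+2\eta$, which gives $e_j\le2\cdot3^j\eta$. Since $\sum_{j=1}^L\pi_j=\nu_{L-1}$, inequality (9) yields
$$\Big\|\sum_{j=1}^L\mathbb E\pi_j-P\Big\|_{\mathcal F}\le C_L\sqrt{D/n}.\tag{11}$$

### E.3 Encoding

Let $B'=2b+\lceil\log_2(m^3n^n)\rceil$. Independently for each machine, the shared randomness supplies:

- a uniform level $j\in[L]$;
- a sequence of $m2^S/V_{j-1}$ independent uniform points of $\mathcal X$;
- an independent uniform $B'$-bit tag for each position in the sequence.

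With probability $1-\mu_{j-1}(\mathcal X)$, the machine abstains. Otherwise it sets $\sigma=\mu_{j-1}/\mu_{j-1}(\mathcal X)$ and scans the sequence, accepting a point $x$ with probability $V_{j-1}\sigma(x)\le1$. Each trial succeeds with probability $V_{j-1}/2^S$, so all trials fail with probability at most $e^{-m}$. Given success, the first accepted point $W_i$ has law $\sigma$.

If $W_i\in A_j$, the machine *reports* the tag of the accepted position. In all other cases it abstains. The message takes $B'+1$ bits, which is within the stated budget.

Consider the measure $\tilde P=\frac Lm\sum_{i\text{ reports}}\delta_{W_i}$. Its expectation is within $e^{-m}$ of $\sum_j\mathbb E\pi_j$ in $\|\cdot\|_{\mathcal F}$. By (11), Hoeffding's inequality and a union bound over $\mathcal F$,
$$\mathbb E\|\tilde P-P\|_{\mathcal F}^2\le C_L\Big(\frac Dn+\frac Dm\Big).\tag{12}$$
It remains to recover most of the reported points.

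### E.4 Decoding

Let $R=\lceil\sqrt{m/n}\,\rceil$. Any $R$ hypothetical local datasets determine a *candidate* $\mathcal A=(\mathcal A_1,\dots,\mathcal A_L)$, where $\mathcal A_j$ is the union of their level-$j$ containers. There are at most $2^{nSR}$ candidates, and $|\mathcal A_j|\le Rn^nV_j$.

A reporting machine at level $j$ *matches* $\mathcal A$ if some position in its sequence has the reported tag and holds a point of $\mathcal A_j$. It has a *false match* if there is such a position other than the accepted one. The center selects a candidate that matches the most machines, and decodes each matched machine by any matching position.

*False matches.* Fix a candidate. The tags are independent of the points and of the accepted position, so a machine has a false match with probability at most
$$\frac{m2^S}{V_{j-1}}\cdot\frac{Rn^nV_j}{2^S}\cdot2^{-B'}\le\frac{2^{-b}}m.$$
These events are independent across machines. Let $M_1$ be the largest number of machines with a false match, over all candidates. For every integer $t\ge1$,
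$$\mathbb P(M_1\ge t)\le2^{nSR}\binom mt\Big(\frac{2^{-b}}m\Big)^t\le2^{b(LnR-t)}.$$
It follows that $\mathbb EM_1^2\le C(LnR)^2$.

*Missed points.* Let $\mathcal A^*$ be the candidate formed from the actual datasets of the first $R$ machines. Let $M_2$ count the reporting machines whose point lies outside the corresponding set $\mathcal A_j^*$. None of the first $R$ machines is counted.

Write $a_j(x)=\mathbb P(x\in A_j)$. On each machine, $\mu_{j-1}$ and $A_j$ are independent, because they use disjoint blocks. Given $\mathcal A^*$, the remaining machines are therefore counted independently, each with probability at most
$$\gamma=\frac1L\sum_{j=1}^L\sum_x\mathbb E[\mu_{j-1}(x)]\,a_j(x)\,1\{x\notin\mathcal A_j^*\}.$$
Since $\mathbb P(x\notin\mathcal A_j^*)=(1-a_j(x))^R$, Minkowski's inequality gives
$$(\mathbb E\gamma^2)^{1/2}\le\max_{0\le a\le1}a(1-a)^{R/2}\le1/R.$$
Hence $\mathbb EM_2^2\le m^2/R^2+m/R\le2m^2/R^2$.

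*Conclusion.* The selected candidate matches at least as many machines as $\mathcal A^*$, so it leaves at most $M_2$ reporting machines unmatched. At most $M_1$ matched machines are decoded incorrectly. Let $\check P$ be defined like $\tilde P$, but from the decoded points. Then
$$\mathbb E\|\check P-\tilde P\|_{\mathcal F}^2\le\frac{4L^2}{m^2}\,\mathbb E(M_1+M_2)^2\le C_L\Big(\frac{n^2R^2}{m^2}+\frac1{R^2}\Big)\le C_L\frac nm.$$
The center outputs a probability distribution $Q$ closest to $\check P$ in $\|\cdot\|_{\mathcal F}$, so that $\|Q-P\|_{\mathcal F}\le2\|\check P-P\|_{\mathcal F}$. Combining the last display with (12) and $D\le n$ proves the proposition. ∎

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
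- M. Braverman and A. Rao. Information equals amortized communication. FOCS, 2011.
- Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. COLT, 2018.
- J. Duchi, M. Jordan, M. Wainwright and Y. Zhang. Optimality guarantees for distributed statistical estimation. arXiv:1405.0782, 2014.
- Y. Han, A. Özgür and T. Weissman. Geometric lower bounds for distributed parameter estimation under communication constraints. COLT, 2018.
- R. Impagliazzo, L. Levin and M. Luby. Pseudo-random generation from one-way functions. STOC, 1989.
- M. Jordan, J. Lee and Y. Yang. Communication-efficient distributed statistical inference. *Journal of the American Statistical Association*, 2019.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan. Dense subsets of pseudorandom sets. FOCS, 2008.
- J. Rosenblatt and B. Nadler. On the optimality of averaging in distributed statistical learning. *Information and Inference*, 2016.
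- S. Salehkaleybar, A. Sharifnassab and S. J. Golestani. One-shot federated learning: theoretical limits and algorithms to achieve them. *Journal of Machine Learning Research*, 2021.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.
- O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
- A. Sharifnassab, S. Salehkaleybar and S. J. Golestani. Order optimal one-shot distributed learning. NeurIPS, 2019.
- D. Slepian and J. Wolf. Noiseless coding of correlated information sources. *IEEE Transactions on Information Theory*, 1973.
- J. Steinhardt, G. Valiant and S. Wager. Memory, communication, and statistical queries. COLT, 2016.
- P. Tepavčević, D. Jakovetić and M. Savić. One-shot distributed learning via weighted averaging with server-side information. arXiv:2611.04700, 2026.
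- Y. Zhang, J. Duchi and M. Wainwright. Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research*, 2013.
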